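# The Price of Nesting in Multi-stage Successive Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nested $K$-stage successive omniscience (SO), local omniscience is attained in user subsets $X_1\subsetneq\dots\subsetneq X_K=V$, one after another. Ding, Sadeghi and Rakotoarivelo schedule the stages so that the minimum sum-rate for global omniscience is preserved. The number of stages then depends on the source and can be one. We determine the cost of prescribing it. For $n$ users in the asymptotic model, let $\varepsilon(n,K)$ be the relative excess sum-rate of the best nested $K$-stage SO on the worst source. We find $\varepsilon(n,K)$ within an absolute constant factor for all $2\le K\le n-1$. It has order $K/(n\ln^2(en/K))$ for $K\ge\ln n$. It is exactly $1/(n((K-1)(m-1)-1))$ when $n=m^{K-1}$ for an integer $m\ge10$. The lower bounds come from uncoded packet sources, and $O(n^2)$ submodular function minimizations suffice to attain the optimal order. For large $n$ and $\ln n\le K\le n/1000$, improving this guarantee beyond a constant factor takes $(n/K)^{\Omega(K)}$ entropy evaluations, even on sources that have a $K$-stage SO with no excess.

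## I. Introduction

In communication for omniscience (CO) [3], each user in a set $V$ observes one component of a multiple random source, and the users broadcast until everyone knows all components. Successive omniscience (SO) [4] divides this task: a subset first attains *local* omniscience while the others listen. The subset is called *complimentary* if this does not increase the minimum sum-rate for global omniscience. Such subsets are characterized in [4, Theorems 4.2 and 5.2], and one can be found in polynomial time whenever one exists [5].

Ding, Sadeghi and Rakotoarivelo [1] formulate a $K$-stage SO as a nested chain of $K\le|V|-1$ subsets, and they extract multi-stage schedules from the parametric (PAR) algorithm of [2]. These schedules lose no rate, but they give the designer no control over $K$. Some sources have no proper complimentary subset [5, Appendix E], so additional stages must in general be paid for.

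The cost has been studied when the chain is given in advance. Heidarzadeh and Sprintson [6] express it by a multi-objective linear program and compute the excess rate of two stages for randomly distributed packets. Li and Gastpar [7] also treat prescribed groups in the packet model. These works do not bound the cost when the designer may choose the chain. This leaves two questions about how far the schedules in [1] can be improved. How much excess rate is needed to guarantee $K$ nested stages? If a source allows $K$ stages at no excess, can an efficient algorithm find them, or come close?

### A. Contributions

Let $n=|V|$ and $k=K-1$. Let $\varepsilon(n,K)$ be the worst-case relative excess of the best nested $K$-stage SO in the asymptotic model. We prove that, for all $2\le K\le n-1$,

$$
\varepsilon(n,K)=\Theta\big(\Gamma(n,k)\big),\qquad 
\Gamma(n,k)=\frac{(k/n)^{1+1/k}}{\min\{k,\ \ln(en/k)\}^2}. \tag{1}
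$$

For example, three, four and five stages cost order $n^{-3/2}$, $n^{-4/3}$ and $n^{-5/4}$. An excess equal to the average rate of one user guarantees order $\ln^2n$ stages, and no more in the worst case.

We also obtain sharp constants at both ends of the range. The value of $\varepsilon(n,K)$ is determined exactly when $n^{1/k}$ is an integer at least $10$, and within a factor $1+o(1)$ when $K=o(\ln n)$. It tends to $1/2$ when $K\le n-2$ and $K/n\to1$.

The lower bounds use a hierarchical packet source. For the upper bounds, we select the linear ordering of the users greedily, whereas PAR accepts an arbitrary one. The ordering produces a tree of user subsets, and an entropy argument on this tree shows that it contains a long schedule. The algorithm uses $O(n^2)$ submodular function minimizations (SFMs).

The second question has a negative answer. For large $n$ and $\ln n\le K\le n/1000$, every randomized algorithm with at most $(n/K)^{K/20}$ entropy evaluations incurs relative excess $\Omega(\varepsilon(n,K))$, with probability at least $2/3$, on some finite linear source whose optimal excess is zero.

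Throughout, a schedule has one growing group, as in [1, Proposition V.1], [6] and [7]. Our lower bounds do not cover schedules that form several disjoint groups and merge them later, which [1, Remark V.3(b)] also allows.

### B. Organization

Section II gives the model. Section III states the worst-case result and constructs the sources for the lower bounds. Section IV presents the algorithm and the upper bounds. Section V gives the query lower bound. The longer proofs are in the appendices.

## II. System Model

Let $|V|=n\ge3$, and let $H(X)$ be the entropy of the components observed by $X\subseteq V$. We write $X+v$ for $X\cup\{v\}$ and $r(C)=\sum_{i\in C}r_i$. For $|X|\ge2$, the local omniscience achievable rate region is [3]

$$
\mathscr R_{\rm CO}(X)=\{\mathbf r_X:\ r(C)\ge H(X)-H(X\setminus C),\ \forall C\subsetneq X\}.
$$

Let $\Pi(X)$ be the set of partitions of $X$. The minimum sum-rate in the asymptotic model is [8], [1, Eq. (1)]

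$$
R_{\rm ACO}(X)=\max_{\mathcal P\in\Pi(X):|\mathcal P|>1}\ \sum_{C\in\mathcal P}\frac{H(X)-H(C)}{|\mathcal P|-1}. \tag{2}
$$

Put $R=R_{\rm ACO}(V)$. By (2), $H(V)-H(X)\le R$ for every nonempty $X$.

### A. Nested Successive Omniscience

A *$K$-stage SO* consists of a chain $X_1\subsetneq\dots\subsetneq X_K=V$ with $|X_1|\ge2$ and cumulative rate vectors $\mathbf r^{(1)}\le\dots\le\mathbf r^{(K)}$. The vector $\mathbf r^{(j)}$ vanishes outside $X_j$, and its restriction to $X_j$ belongs to $\mathscr R_{\rm CO}(X_j)$. The sum-rate of the SO is $r^{(K)}(V)$. Let $R_K$ be the least sum-rate of a $K$-stage SO, and define

$$
\varepsilon(n,K)=\sup\ \frac{R_K-R}{R},
$$

where the supremum is over all $n$-user sources with $R>0$. Dropping the first stage shows that $R_K$ is nondecreasing in $K$.

### B. $\alpha$-Complimentary Subsets

For nonempty $X$, the residual entropy function and its Dilworth truncation are

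$$
f_\alpha(X)=\alpha-H(V)+H(X),\qquad 
\hat f_\alpha(X)=\min_{\mathcal P\in\Pi(X)}\sum_{C\in\mathcal P}f_\alpha(C),
$$

with $\hat f_\alpha(\emptyset)=0$. We use two standard facts [9], valid for $\alpha\ge R$. First, $\hat f_\alpha$ is nondecreasing and submodular. Second, for any ordering of the users, the successive increments of $\hat f_\alpha$ form a nonnegative vector $\mathbf r$ with $r(X)\le\hat f_\alpha(X)$ for all $X$. Equality holds on the initial segments of the ordering.

Call a nonempty set $X$ *$\alpha$-complimentary* if $f_\alpha(X)=\hat f_\alpha(X)$. Singletons always qualify. For $|X|\ge2$, rearranging (2) shows that the condition is equivalent to

$$
c(X):=H(V)-H(X)+R_{\rm ACO}(X)\le\alpha .
$$

At $\alpha=R$, these are the complimentary subsets of [1, Corollary III.2].

The next two lemmas are essentially known: see [8] for the first, and [1], [4], [6], [7] for versions of the second. We prove the forms that we need.

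**Lemma II.1.** *Let $\alpha=R+\eta$ with $\eta\ge0$.*

*(a) The union of two intersecting $\alpha$-complimentary sets is $\alpha$-complimentary.*

*(b) The maximal $\alpha$-complimentary subsets of $X$, called its components, form a partition that attains $\hat f_\alpha(X)$.*

*(c) Every $\mathcal P\in\Pi(V)$ satisfies $\sum_{C\in\mathcal P}\hat f_\alpha(C)\ge\alpha+\eta(|\mathcal P|-1)$.*

The proof is in Appendix A.

**Lemma II.2.** *The least sum-rate of an SO with chain $X_1\subsetneq\dots\subsetneq X_K$ is $\max_jc(X_j)$. It is at most $2R$.*

*Proof:* Monotonicity of the rates and the constraint on $X_{j+1}\setminus X_j$ give

$$
r^{(j+1)}(X_{j+1})\ge r^{(j)}(X_j)+H(X_{j+1})-H(X_j).
$$

Since $r^{(j)}(X_j)\ge R_{\rm ACO}(X_j)$, summing from stage $j$ onward gives $r^{(K)}(V)\ge c(X_j)$.

Conversely, let $\alpha=\max_jc(X_j)$. Order the users so that each $X_j$ is an initial segment, and let $\mathbf r$ be the increments of $\hat f_\alpha$. Then $r(X_j)=f_\alpha(X_j)$. For $C\subsetneq X_j$,

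$$
r(C)\ge f_\alpha(X_j)-f_\alpha(X_j\setminus C)=H(X_j)-H(X_j\setminus C).
$$

The restrictions of $\mathbf r$ to the $X_j$ therefore form an SO with sum-rate $\alpha$.

Finally, if $\mathcal P$ attains (2), then $c(X)\le\sum_{C\in\mathcal P}(H(V)-H(C))/(|\mathcal P|-1)\le2R$. ∎

The lower bound above uses only $r^{(j+1)}(X_j)\ge r^{(j)}(X_j)$, which is the monotonicity required in [1, Proposition V.1]. When $H$ is integer-valued, the construction at $\lceil\alpha\rceil$ gives integer rates. The optimum in the non-asymptotic model is thus $\lceil R_K\rceil$, and our bounds on $R_K$ carry over up to this rounding.

## III. Worst-Case Excess Sum-Rate

**Theorem III.1.** *Let $2\le K\le n-1$ and $k=K-1$.*

*(a) $\varepsilon(n,K)=\Theta(\Gamma(n,k))$, with $\Gamma$ as in (1) and absolute implied constants.*

*(b) If $m=n^{1/k}\ge10$, then*
$$
\frac1{n\big(k(\lceil m\rceil-1)-1\big)}\le\varepsilon(n,K)\le\frac1{n\big(k(m-1)-1\big)} .
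$$

*(c) If $\lceil n/2\rceil<K\le n-2$, then*
$$
\frac{K-\lceil n/2\rceil}{n}\le\varepsilon(n,K)\le\frac12 .
$$

*All lower bounds hold for sources in which each user observes a subset of a set of independent uniform packets.*

We prove the lower bounds in this section and the upper bounds in Section IV.

### A. A Hierarchical Source

Fix integers $L\ge1$, $M\ge2$ and $s\ge1$ with $n\le M^Ls$. Start with $\mathcal P_0=\{V\}$. Obtain $\mathcal P_j$ by splitting each block $B$ of $\mathcal P_{j-1}$ as evenly as possible into $\min\{M,|B|\}$ blocks. The blocks of $\mathcal P_1$ have at most $\lceil n/2\rceil$ users, and those of $\mathcal P_L$ have at most $s$.

Choose positive rationals $\delta_1,\dots,\delta_L$ with sum $1$, and put $\theta_j=\sum_{i>j}\delta_i$. For every $j\in\{1,\dots,L\}$ and every $C\in\mathcal P_j$ with parent $B\in\mathcal P_{j-1}$, create the following independent packets:

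- one packet of size $\theta_{j-1}(|B|-|C|)$, held exactly by $V\setminus C$;
- for each $v\in C$, one packet of size $\delta_j$, held exactly by $(V\setminus C)+v$.

Multiplying by a common denominator makes the sizes integral and leaves $R_K/R$ unchanged.

The *depth* of a nonempty set $X$ is the largest $j$ such that $X$ lies in one block of $\mathcal P_j$. Denote that block by $U(X)$.

**Lemma III.2.** *The hierarchical source has $R=n$. If $X$ has depth $j$, then*
$$
f_n(X)=|X|+\theta_j\,|U(X)\setminus X|. \tag{3}
$$
*If, in addition, $j<L$ and $X$ meets $d$ blocks of $\mathcal P_{j+1}$, then $2\le d\le M$ and*
$$
c(X)\ge n+\frac{\delta_{j+1}\,|U(X)\setminus X|}{d-1}. \tag{4}
$$

*Proof:* For $i\le j$, let $U_i\in\mathcal P_i$ contain $X$, and put $x_i=|U_i\setminus X|$. Adding the sizes of the packets that no user in $X$ holds gives

$$
H(V)-H(X)=\sum_{i=1}^j\big(\theta_{i-1}(x_{i-1}-x_i)+\delta_ix_i\big)
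=\sum_{i=1}^j(\theta_{i-1}x_{i-1}-\theta_ix_i).
$$

The sum is $n-|X|-\theta_jx_j$, which proves (3). Thus $f_n(X)\ge|X|$, with equality for $V$ and for singletons. Hence $V$ is $n$-complimentary and $R\le n$. The singleton partition in (2) gives $R\ge n$.

For each block $C\in\mathcal P_{j+1}$ that meets $X$, (3) gives $f_n(X\cap C)\le|X\cap C|+\theta_{j+1}|C\setminus X|$. If $X$ is $(n+\eta)$-complimentary, comparison with this partition of $X$ yields

$$
|X|+\theta_jx_j+\eta\le|X|+\theta_{j+1}x_j+d\eta .
$$

This proves (4). ∎

By (4), a group that leaves one block at small excess must take in almost all of a larger block. This limits the number of stages at each depth.

**Example III.3.** Take $n=9$, $M=3$, $L=2$ and $(\delta_1,\delta_2)=(2/3,1/3)$, and multiply all sizes by $3$. There are three clusters of three users. Each cluster misses an $18$-bit packet, each pair within a cluster misses a $2$-bit packet, and each user misses another $2$-bit packet. Then $R=9\cdot24/8=27$, and each cluster has $c(X)=27$. By (4), every other proper nonsingleton subset has $c(X)\ge28$. A pair within a cluster has $c(X)=24+24-20=28$. Therefore $R_2=27$ and $R_3=28$.

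### B. Lower Bounds

**Corollary III.4.** *The lower bounds in Theorem III.1 hold. More precisely, for each $1\le k\le n-2$ there is a hierarchical source in which every chain of nonsingleton sets satisfying $c(X)<n(1+\Gamma(n,k)/28)$ has at most $k$ members.*

*Proof:* First take $\delta_j=1/L$ for all $j$, and let $a\ge1$ be an integer. Consider a chain of nonsingleton sets with

$$
c(X)<n+\frac a{L(M-1)}. \tag{5}
$$

Members of equal depth $j<L$ have the same block $U(X)$, and (4) gives $|U(X)\setminus X|<a$. There are at most $a$ such members. At most $s-1$ members have depth $L$. The chain therefore has at most $La+s-1$ members.

For part (a), put $\ell=\ln(en/k)\ge1$. If $k\le\ell$, take $L=k$, $M=\lceil n^{1/k}\rceil$ and $a=s=1$. The excess in (5) is at least $1/(kn^{1/k})\ge n\Gamma(n,k)/2$. If $k>\ell$, take

$$
M=8,\qquad L=\lceil\ell/2\rceil,\qquad s=\lfloor k/2\rfloor+1,\qquad a=\big\lfloor\lceil k/2\rceil/L\big\rfloor .
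$$

Then $a\ge1$, $M^Ls\ge e^\ell k/2\ge n$ and $La+s-1\le k$. Since $a\ge k/(4L)$ and $L\le\ell$, the excess in (5) is at least $k/(28\ell^2)\ge n\Gamma(n,k)/28$. Lemma II.2 turns these statements into lower bounds on $R_K$.

For part (c), take $L=1$, $M=2$, $s=\lceil n/2\rceil$ and $a=K-s$.

For part (b), take $L=k$, $M=\lceil m\rceil$ and $s=1$. With $D=k(M-1)-1$, set $\delta_j=(M-1)/D$ for $j<L$ and $\delta_L=(M-2)/D$. A set $X\ne U(X)$ of depth $L-1$ meets at most $M-1$ blocks of $\mathcal P_L$. Hence (4) gives $c(X)\ge n+1/D$ for every nonsingleton $X\ne U(X)$, at any depth. A chain contains at most $k$ nonsingleton sets with $X=U(X)$, so $R_K\ge n+1/D$. ∎

## IV. Multi-stage Successive Omniscience by Greedy Ordering

Fix $\alpha=R+\eta$ with $\eta>0$, and write $h=\hat f_\alpha$. By Lemma II.2, it suffices to find a long chain of $\alpha$-complimentary sets. Algorithm 1 orders the users by the largest-increment rule familiar from submodular maximization [10]. It also records the component that each unselected user would form if it were selected next.

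> **Algorithm 1: Nested SO with sum-rate at most $\alpha$**
>
> **Input:** $H$, $V$ and $\alpha>R$.
>
> 1. Set $V_0=\emptyset$. For $t=1,\dots,n$:
>    - For each $v\notin V_{t-1}$, find its *gain* $h(V_{t-1}+v)-h(V_{t-1})$ and the component $E_t(v)$ of $V_{t-1}+v$ that contains $v$.
>    - Let $\mathcal E_t$ consist of these sets $E_t(v)$ and the components of $V_{t-1}$.
>    - Obtain $V_t$ by adding a user of largest gain. Call that gain $b_t$.
> 2. For each $v\in V$, build a chain as follows. Start with $X=\{v\}$. For $t=2,\dots,n$, while some $E\in\mathcal E_t$ meets $X$ and is not contained in $X$, replace $X$ by $X\cup E$ and record it.
> 3. Return the longest chain, with the rates from Lemma II.2.

One SFM finds both the gain $\beta$ of $v$ and $E_t(v)$. To see this, let $\mathbf r=(b_1,\dots,b_{t-1},\beta)$ be the increment vector on $V_{t-1}+v$. It satisfies $r(Y)\le h(Y)\le f_\alpha(Y)$ for nonempty $Y$. Equality throughout forces $Y$ to be $\alpha$-complimentary, and it holds on the components by Lemma II.1(b). Thus $\min\{f_\alpha(Y+v)-r(Y):Y\subseteq V_{t-1}\}$ equals $\beta$, and its maximal minimizer is $E_t(v)\setminus\{v\}$. The algorithm uses $O(n^2)$ SFMs and polynomially many set operations.

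### A. The Merging Tree

Relabel the users so that $V_t=\{1,\dots,t\}$. The greedy rule and the properties of $h$ give

$$
b_1\ge\dots\ge b_n\ge0,\qquad \sum_vb_v=\alpha .
$$

Let $\mathcal D_t$ be the partition of $V$ into the connected pieces of the hypergraph $\mathcal E_t$. Its blocks are $\alpha$-complimentary by Lemma II.1(a). By construction,

$$
\text{an $\alpha$-complimentary set with at most one user $v\ge t$ lies in a block of $\mathcal D_t$.} \tag{6}
$$

Every member of $\mathcal E_t$ has at most one user $v\ge t$. It follows that $\mathcal D_1$ consists of singletons, $\mathcal D_t$ refines $\mathcal D_{t+1}$, and $\mathcal D_n=\{V\}$. The distinct blocks form a tree with root $V$ and singleton leaves.

For an internal node $B$, let $t(B)$ be the first $t$ with $B\in\mathcal D_t$. Its children are the $d_B\ge2$ blocks of $\mathcal D_{t(B)-1}$ that it contains. Define

$$
A_B=\{v\in B:v\ge t(B)\},\qquad a_B=|A_B| .
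$$

These are the users of $B$ that are still unselected when $B$ forms. We have $a_B\ge1$, because otherwise (6) would place $B$ in a block of $\mathcal D_{t(B)-1}$. For internal nodes $B\subseteq B'$,

$$
A_{B'}\cap B\subseteq A_B. \tag{7}
$$

For a child $C$ of $B$, put $g(C)=\max\{1,|A_B\setminus C|\}$.

**Lemma IV.1.** *The chain built from $v$ has at least $\sum_Cg(C)$ stages, where $C$ ranges over the non-root nodes containing $v$. Its members are $\alpha$-complimentary.*

*Proof:* The second claim follows from Lemma II.1(a). After round $t$ of step 2, $X$ is the block of $\mathcal D_t$ containing $v$. Round $t(B)$ therefore takes $X$ from a child $C$ to its parent $B$. This needs at least one step, and each step adds at most one user of $A_B$. ∎

Large sets $A_B$ thus produce many stages. The next lemma shows that small sets $A_B$ restrict the branching of the tree.

**Lemma IV.2.** *For each internal node $B$, let $\omega_B=\min_{B'\supseteq B}(|B'|/a_{B'}-1)$, where $B'$ ranges over internal nodes. Then*
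$$
\sum_B\omega_B\,(d_B-1)\le\frac\alpha\eta. \tag{8}
$$

The proof is in Appendix B.

### B. Upper Bounds

The tree must branch enough to separate $n$ users. Comparing this requirement with Lemmas IV.1 and IV.2 gives the following guarantee, proved in Appendix C.

**Proposition IV.3.** *Let $2\le K\le n-1$ and $k=K-1$. Algorithm 1 returns at least $K$ stages in each of the following cases:*

*(a) $m=n^{1/k}\ge10$ and $\dfrac\eta R>\dfrac1{n(k(m-1)-1)}$;*

*(b) $n>2K$ and $1\ge\dfrac\eta R>\dfrac{16k}{n\ln^2(n/(2K))}$.*

A separate argument, in Appendix D, handles the largest values of $K$.

**Lemma IV.4.** *Every source satisfies $R_{n-2}\le3R/2$.*

*Proof of Theorem III.1:* Corollary III.4 gives the lower bounds. Proposition IV.3(a) and Lemma IV.4 give the upper bounds in parts (b) and (c).

For part (a), if $n^{1/k}\ge10$, then part (b) gives $\varepsilon(n,K)\le2/(kn^{1+1/k})\le2\Gamma(n,k)$. Otherwise $\Gamma(n,k)\ge k/(10n\ln^2(en/k))$. Proposition IV.3(b) and the bound $\varepsilon(n,K)\le1$ from Lemma II.2 imply

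$$
\varepsilon(n,K)\le\frac{16k}{n\ln^2(n/(2K))}\qquad\text{for }n>2K. \tag{9}
$$

If $n\ge4K$, then $\ln(en/k)\le5\ln(n/(2K))$, so (9) is $O(\Gamma(n,k))$. If $n<4K$, then $\Gamma(n,k)$ is bounded below by an absolute constant, and $\varepsilon(n,K)\le1$ suffices. ∎

## V. Query Complexity

A particular source may allow much less excess than $\varepsilon(n,K)$. We show that an algorithm which accesses the source through evaluations of $H$, as PAR does, cannot efficiently exploit this in general.

**Theorem V.1.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\ln n\le K\le n/1000$. Suppose that a randomized algorithm evaluates $H$ at most $(n/K)^{K/20}$ times and outputs a $K$-stage chain. Then there is an $n$-user finite linear source, over a sufficiently large field, such that $R_K=R$ and, with probability at least $2/3$, the output chain requires sum-rate at least $(1+\gamma\,\varepsilon(n,K))R$.*

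The proof is in Appendix E. It hides a chain of complimentary subsets in a hierarchical source. Hiding a random set in a rank function is a standard method for oracle lower bounds [11], [12]. The additional work is to make the hidden chain lossless while every other long chain remains expensive.

**Remark V.2.** The query bound is superpolynomial throughout the stated range, and its exponent has the optimal order. Indeed, $R_K\le\alpha$ holds, for $\alpha\ge R$, exactly when there are distinct users $v,w_1,\dots,w_{K-1}$ such that the components containing $v$ in

$$
V\setminus\{w_1,\dots,w_i\},\qquad 0\le i<K,
$$

are distinct and nonsingleton. Such components form a chain. Conversely, given a chain, take $v\in X_1$ and $w_i\in X_{K-i+1}\setminus X_{K-i}$. The components of a set for all $\alpha$ are determined by its principal sequence of partitions, which PAR computes in polynomial time [2]. Running PAR on every $V\setminus T$ with $|T|<K$ therefore determines an optimal chain. In the range of Theorem V.1, this takes $(en/K)^K\operatorname{poly}(n)=(n/K)^{O(K)}$ evaluations.

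## VI. Conclusion

We determined the worst-case excess sum-rate of nested $K$-stage SO within a constant factor for every number of users and stages, and exactly when $n^{1/(K-1)}$ is an integer at least $10$. A greedy ordering attains the optimal order with $O(n^2)$ SFMs. For $\ln n\le K\le n/1000$, polynomially many entropy evaluations cannot improve this order, even when a lossless schedule exists.

We have not determined the leading constant in the intermediate range of $K$. It is also open whether $O(n)$ SFMs, the complexity in [1], suffice for the same guarantee.

## Appendix A: Proof of Lemma II.1

Among the partitions attaining $\hat f_\alpha(X)$, choose one with the fewest blocks. Its blocks are $\alpha$-complimentary. Suppose that an $\alpha$-complimentary $Y\subseteq X$ meets exactly the blocks $C_1,\dots,C_q$, with $q\ge2$. Applying submodularity successively to $Y\cup C_1\cup\dots\cup C_{i-1}$ and $C_i$ gives

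$$
f_\alpha\Big(\bigcup_iC_i\Big)+\sum_if_\alpha(Y\cap C_i)\le f_\alpha(Y)+\sum_if_\alpha(C_i).
$$

Since $\sum_if_\alpha(Y\cap C_i)\ge f_\alpha(Y)$, merging these blocks gives a minimizer with fewer blocks, a contradiction. So every $\alpha$-complimentary subset of $X$ lies in one block. This proves (b). Taking $X$ to be the union of two intersecting $\alpha$-complimentary sets proves (a).

For (c), there is a refinement $\mathcal Q$ of $\mathcal P$ with

$$
\sum_{C\in\mathcal P}\hat f_\alpha(C)=\sum_{C\in\mathcal Q}f_R(C)+\eta|\mathcal Q|\ge R+\eta|\mathcal P|,
$$

where the inequality holds because $V$ is $R$-complimentary. ∎

## Appendix B: Proof of Lemma IV.2

We first show that every $C\in\mathcal D_t$ satisfies

$$
h(C)\le\sum_{v\in C}\max\{b_v,b_t\}. \tag{10}
$$

If $X$ has at most one user $v\ge t$, then (6) and Lemma II.1(b) give $h(X)=h(X\cap C)+h(X\setminus C)$. Applying this to $V_1,\dots,V_{t-1}$ shows that $h(V_{t-1}\cap C)=\sum_{v\in C,\,v<t}b_v$. For $v\in C$ with $v\ge t$, applying it to $V_{t-1}+v$ shows that the gain of $v$ over $V_{t-1}\cap C$ equals its gain over $V_{t-1}$. That gain is at most $b_t$ by the greedy rule. Submodularity now gives (10).

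For an internal node $B$, put $\tau_B=b_{t(B)-1}$. Set $\Delta_V=\tau_V$, and set $\Delta_B=\tau_B-\tau_{B'}$ when $B$ has parent $B'$. All $\Delta_B$ are nonnegative.

Fix a user $v$. The internal nodes with $v\in B\setminus A_B$ form an initial segment of the path from the root to $v$. Each of them has $v\le t(B)-1$ and hence $\tau_B\le b_v$. Telescoping gives

$$
\sum_{B:\,v\in B\setminus A_B}\Delta_B\le b_v. \tag{11}
$$

Summing over $v$, we obtain

$$
\sum_B(|B|-a_B)\Delta_B\le\alpha. \tag{12}
$$

Now let $\mathcal U$ be a nonempty family of internal nodes that is closed under taking parents. The children of its members that are not themselves in $\mathcal U$ form a partition $\mathcal P$ of $V$, with $|\mathcal P|-1=\sum_{B\in\mathcal U}(d_B-1)$. Let $B(v)$ be the smallest member of $\mathcal U$ containing $v$. By (11),

$$
\tau_{B(v)}=\sum_{B\in\mathcal U:\,v\in B}\Delta_B\le b_v+\sum_{B\in\mathcal U:\,v\in A_B}\Delta_B .
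$$

The children of $B$ belong to $\mathcal D_{t(B)-1}$, so (10) gives

$$
\sum_{C\in\mathcal P}h(C)\le\sum_v\max\{b_v,\tau_{B(v)}\}\le\alpha+\sum_{B\in\mathcal U}a_B\Delta_B .
$$

Comparison with Lemma II.1(c) yields

$$
\eta\sum_{B\in\mathcal U}(d_B-1)\le\sum_{B\in\mathcal U}a_B\Delta_B. \tag{13}
$$

The weights $\omega_B$ are nonnegative and do not increase from parent to child. Thus (13) applies to $\mathcal U=\{B:\omega_B>x\}$ for every $x\ge0$, trivially so if this family is empty. Integrating over $x$ and using (12) gives

$$
\eta\sum_B\omega_B(d_B-1)\le\sum_B\omega_Ba_B\Delta_B\le\sum_B(|B|-a_B)\Delta_B\le\alpha .\qquad∎
$$

## Appendix C: Proof of Proposition IV.3

Suppose that Algorithm 1 returns at most $k$ stages. By Lemma IV.1, the sum of $g$ along every root-to-leaf path is at most $k$. For nodes $C\subsetneq B\subsetneq B'$, (7) gives

$$
|A_{B'}\setminus C|\le|A_{B'}\setminus B|+|A_B\setminus C|. \tag{14}
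$$

Repeated use of (14) shows that $|A_B\setminus\{v\}|\le k$ for $v\in B$. Hence $a_B\le K$.

Delete, one at a time, every non-root internal node whose weight $\omega$ equals that of its parent, and attach its children to that parent. A deletion leaves the left side of (8) unchanged. When $g$ is recomputed with the new parents, no path sum increases, by (14). Every surviving internal node has $\omega_B=|B|/a_B-1$. From now on, children, $d_B$ and $g$ refer to this reduced tree.

For an internal node $B$ and its children $C$, define

$$
\pi_B=\frac{|B|}n,\quad p_C=\frac{|C|}{|B|},\quad S_B=\sum_Cp_C\ln\frac1{p_C},\quad G_B=\sum_Cp_C\,g(C),\quad J_B=\frac{d_B-1}{a_B}.
$$

Consider the path to a uniformly random leaf. The chain rule for entropy and the bound on path sums give

$$
\sum_B\pi_BS_B=\ln n,\qquad\sum_B\pi_BG_B\le k. \tag{15}
$$

Inequality (8) becomes

$$
\sum_B\big(n\pi_BJ_B-(d_B-1)\big)\le\frac\alpha\eta, \tag{16}
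$$

in which every summand is nonnegative.

*Part (a).* Put $\sigma=\ln m-1+1/m$. For $m\ge10$ we have $\sigma\ge\ln4$. We claim that every internal node satisfies

$$
S_B\le\sigma G_B+J_B/m. \tag{17}
$$

If $d_B\le3$, this follows from $S_B\le\ln3\le\sigma G_B$. Assume $d_B\ge4$, and let $w_C=e^{-\sigma(g(C)-1)}\le4^{1-g(C)}\le1$. Apply $\ln x\le x-1$ with $x=w_C/(mp_C)$ and average with weights $p_C$. This gives

$$
S_B\le\sigma G_B+\frac1m\Big(\sum_Cw_C-1\Big).
$$

It remains to show that $\sum_Cw_C-1\le J_B$.

- Suppose $a_B\ne2$. All children but at most one contain at most half of $A_B$. These have $w_C\le4^{1-\lceil a_B/2\rceil}\le1/a_B$, which gives the required bound.
- Suppose $a_B=2$. All children but at most two avoid $A_B$ and have $w_C\le1/4$. Hence $\sum_Cw_C-1\le1+(d_B-2)/4\le(d_B-1)/2$.

This proves (17). Since $\ln n=k\ln m$, (15) and (17) give

$$
\sum_B\pi_BJ_B\ge mk(\ln m-\sigma)=k(m-1).
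$$

Also $\sum_B(d_B-1)=n-1$ and $\alpha/\eta=1+R/\eta$. So (16) implies $R/\eta\ge n(k(m-1)-1)$, contrary to the assumption in (a).

*Part (b).* Fix $B$ and put $p=1-\max_Cp_C$. Then

$$
G_B\ge\sum_Cp_C\big(a_B-|A_B\cap C|\big)\ge a_Bp .
$$

Jensen's inequality, followed by Cauchy–Schwarz on all children except a largest one, gives

$$
S_B\le2\ln\sum_C\sqrt{p_C}\le2\ln\Big(1+\sqrt{(d_B-1)p}\Big)\le2\sqrt{J_BG_B}. \tag{18}
$$

Let $\mathcal U$ consist of the nodes with at least $2K$ users. On the path to a random leaf, the first node outside $\mathcal U$ has fewer than $2K$ users. The chain rule therefore gives $\sum_{B\in\mathcal U}\pi_BS_B\ge\ln(n/(2K))$.

For $B\in\mathcal U$ we have $a_B\le|B|/2$, so its summand in (16) is at least $n\pi_BJ_B/2$. Thus $\sum_{B\in\mathcal U}\pi_BJ_B\le2\alpha/(n\eta)$. By (15), (18), Cauchy–Schwarz and $\alpha\le2R$,

$$
\ln^2\frac n{2K}\le4\Big(\sum_{B\in\mathcal U}\pi_BJ_B\Big)\Big(\sum_{B\in\mathcal U}\pi_BG_B\Big)\le\frac{16kR}{n\eta}.
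$$

This contradicts the assumption in (b). ∎

## Appendix D: Proof of Lemma IV.4

Let $\alpha=3R/2$ and $u(X)=H(V)-H(X)$. For nonempty $X$ we have $u(X)\le R$, and so $R/2\le f_\alpha(X)\le3R/2$. For nonempty proper $X$, (2) gives $u(X)+u(V\setminus X)\le R$.

Suppose that $X$ is $\alpha$-complimentary and $X+v$ is not. The components of $X+v$ are then $X$ and $\{v\}$, so

$$
u(X)-u(X+v)>f_\alpha(\{v\})\ge R/2. \tag{19}
$$

In particular, an $\alpha$-complimentary set with $u(X)\le R/2$ extends to $V$ one user at a time through $\alpha$-complimentary sets.

Start from a singleton and add one user at a time while the set remains $\alpha$-complimentary. If we reach $V$, we have $n-1$ stages. Otherwise we stop at a set $X$ for which (19) holds for every $v\notin X$. Then $u(X+v)<R/2$ for every such $v$, and $u(V\setminus X)<R/2$.

If $X+v+w$ is $\alpha$-complimentary for some distinct $v,w\notin X$, add these two users together and finish one user at a time. This gives $n-2$ stages.

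Otherwise, $X$ is a component of $X+v+w$ for all distinct $v,w\notin X$. The other components cannot be $\{v\}$ and $\{w\}$, because

$$
f_\alpha(X)+f_\alpha(\{v\})+f_\alpha(\{w\})\ge3R/2\ge f_\alpha(X+v+w).
$$

So every pair in $V\setminus X$ is $\alpha$-complimentary. By Lemma II.1(a), so is every nonempty subset of $V\setminus X$. Start again, build $V\setminus X$ one user at a time, and extend it to $V$ in the same way. This gives $n-1$ stages. ∎

## Appendix E: Proof of Theorem V.1

We take $n$, and hence $K$, sufficiently large. Write $V=W+0$, where $W=\{1,\dots,N\}$ and $N=n-1$. Put $q=\lceil K/8\rceil$.

*The sources.* On $W$, take the hierarchical source of Corollary III.4 with parameter $k'=\lfloor K/2\rfloor$. Denote its entropy by $H_0$, and put

$$
\eta_0=N\,\Gamma(N,k')/28,\qquad \lambda=H_0(W)-N\ge0,\qquad \psi(Y)=H_0(Y)-\lambda .
$$

Since $K\ge\ln n$, the factor $(k'/N)^{1/k'}$ is bounded below by a positive constant. By (9),

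$$
\eta_0/N=\Omega\Big(\frac K{n\ln^2(n/K)}\Big)=\Omega(\varepsilon(n,K)). \tag{20}
$$

By (3), $|Y|\le\psi(Y)\le N$ for nonempty $Y$, and $\psi(Y)=N$ if $|Y|>\lceil N/2\rceil$. User $1$ holds packets of total size $\lambda+1$. Give user $0$ a copy of a fixed portion of them of size $\lambda$.

For $S\subseteq W$ with $|S|=K$, define

$$
\rho_S(Y)=\min\{|Y|,\ N-2q,\ |Y\cap S|+N-K-q\},\qquad Y\subseteq W .
$$

This is the rank function of the direct sum of a free matroid on $S$ and a uniform matroid of rank $N-K-q$ on $W\setminus S$, truncated to rank $N-2q$. It is representable over a sufficiently large field: represent the direct sum and apply a generic projection.

Give the users in $W$ an additional independent linear source with entropy $8\rho_S$, and call the resulting source $\mathsf Z^S$. Taking all packets over the same field and clearing denominators makes it a finite linear source. Put

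$$
\alpha_0=H(V)-\lambda=N+8(N-2q)\le9N .
$$

Then $f_{\alpha_0}(\{0\})=0$, and $f_{\alpha_0}(Y)=\psi(Y)+8\rho_S(Y)$ for nonempty $Y\subseteq W$.

*A lossless chain exists.* We show that $Y=W\setminus T$ is $\alpha_0$-complimentary for every $T\subseteq S$. Let $\mathcal P\in\Pi(Y)$. If some block has more than $\lceil N/2\rceil$ users, then $\sum_{C\in\mathcal P}\psi(C)\ge N\ge\psi(Y)$, and subadditivity of $\rho_S$ gives the required inequality. Otherwise every block has $\rho_S(C)=|C|$. Since $\rho_S(Y)\le|Y|-q$ and $N\le|Y|+8q$,

$$
\sum_{C\in\mathcal P}f_{\alpha_0}(C)\ge9|Y|\ge N+8(|Y|-q)\ge f_{\alpha_0}(Y).
$$

In particular, $W$ is $\alpha_0$-complimentary. So is $V$: deleting user $0$ from a partition does not increase its value, and $f_{\alpha_0}(V)=f_{\alpha_0}(W)$. The partition $\{\{0\},W\}$ in (2) gives $R\ge\alpha_0$, so $R=\alpha_0$. Starting from $W\setminus S$ and adding the users of $S$ one at a time, then user $0$, shows that $R_K=R$.

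*Queries rarely reveal $S$.* Let $\rho(Y)=\min\{|Y|,N-2q\}$, and call $Y\subseteq W$ *revealing* if $\rho_S(Y)\ne\rho(Y)$. With $T=W\setminus Y$, this happens exactly when

$$
|T\setminus S|<q\quad\text{and}\quad|T\cap S|>q .
$$

It requires $|T|<K+q\le9q$. For fixed $Y$ and uniformly random $S$, the assumption $K\le n/1000$ therefore gives

$$
\Pr[Y\text{ is revealing}]\le\binom{9q}q\Big(\frac KN\Big)^q\le\Big(\frac{9eK}N\Big)^q\le\Big(\frac Kn\Big)^{K/16}. \tag{21}
$$

*A chain with small excess reveals $S$.* Given a $K$-stage chain, define $Y_j=X_j$ if $0\notin X_j$, and $Y_j=(X_j\setminus\{0\})\cup\{1\}$ otherwise. Suppose that the chain has sum-rate $\alpha=R+\eta$ with $\eta<\eta_0$.

Each $Y_j$ is $\alpha$-complimentary. Only the case $0\in X_j$ needs proof. The pair $\{0,1\}$ is $\alpha$-complimentary, so $X_j\cup\{1\}=Y_j+0$ is too. Placing user $0$ with user $1$ extends any partition of $Y_j$ to one of $Y_j+0$ without changing any entropy, which proves the claim.

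The sets $Y_j$ are nested, and $Y_j=Y_{j+1}$ is possible only when $X_{j+1}\setminus X_j\subseteq\{0,1\}$. They therefore include at least $K-3$ distinct nonsingleton sets. At most $2q$ of these have more than $N-2q$ users.

Consider one of the remaining sets, say $Y$, that is not revealing. It has $\rho_S(Y)=|Y|$, so $f_\alpha(C)=\psi(C)+\eta+8|C|$ for all nonempty $C\subseteq Y$. The last term cancels when partitions of $Y$ are compared. Thus $Y$ is $(N+\eta)$-complimentary in the hierarchical source, and Corollary III.4 allows at most $k'$ such sets. Since $K-3>2q+k'$ for $K>20$, some $Y_j$ is revealing.

*The algorithm fails.* Let $Q=(n/K)^{K/20}$. Fix the algorithm's random bits and run it, for at most $Q$ evaluations, on the entropy function with $\rho$ in place of $\rho_S$. This run does not depend on $S$. Collect the sets $X\cap W$ for its queries $X$, and the sets $Y_j$ for its output. By (21), the probability over $S$ that any of them is revealing is at most

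$$
(Q+K)(K/n)^{K/16}\le1000^{-K/80}+K\cdot1000^{-K/16}<1/3 .
$$

If none is revealing, the algorithm has the same run on $\mathsf Z^S$, and its output requires sum-rate at least

$$
R+\eta_0\ge\Big(1+\frac{\eta_0}{9N}\Big)R .
$$

Averaging over the random bits gives one set $S$ for which this happens with probability at least $2/3$. Equation (20) completes the proof. ∎
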